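# Sharp Growth of the Instability Radius of Generic LTI Systems under Slow Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust instability radius (RIR) of a discrete-time plant is the infimal $H_\infty$ norm of a stable stabilizing controller. Kao, Khong, Hara and Lin gave conditions under which it equals the small-gain bound, and used them to estimate the RIR of a sampled magnetic levitation system. This paper determines how far the RIR departs from that bound when a fixed strictly proper scalar plant, with no imaginary-axis poles, is sampled with a zero-order hold of period $T\to\infty$. With one unstable pole, a finite RIR is bounded, linear or exponential in $T$, according to a ratio of static gains. With two or more unstable poles, and under explicit genericity assumptions, the small-gain bound stays bounded, whereas the RIR, when finite, equals $\exp\exp(E(T)T+O(\ln T))$ outside a set of periods of density zero. The exponent $E(T)>0$ is explicit and takes finitely many values. For oscillatory modes it arises from Diophantine approximation and can have fractional coefficients.

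## 1 Introduction

The robust instability radius measures the smallest stable perturbation that stabilizes an unstable system. It was introduced to quantify the robustness of sustained oscillations [2], and it is also the minimum effort of strong stabilization. It is finite exactly under the parity interlacing property (PIP) [5], and it is at least the reciprocal of the peak gain of the plant.

Phase change rate conditions for equality in this small-gain bound were found in [3] for continuous time, and by Kao, Khong, Hara and Lin [1] for discrete time. They concern plants with one or two unstable poles, and have since been applied to networks [4]. For a sampled magnetic levitation system, [1] shows that equality fails and gives upper and lower bounds. For the second-order model these bounds meet as $T\to0$, but they separate exponentially as $T$ grows. This raises the question of how much control effort slow sampling really costs.

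Earlier work on sampling describes limiting zeros [7] and the preservation of strong stabilizability [6]. The Bode integral gives a lower bound on the sensitivity peak that is singly exponential in $T$ [8]. It is also known that a near failure of the PIP can force stable controllers of high order [9]. To our knowledge, the growth of the RIR with $T$ has not been determined.

We obtain three results, each with matching lower and upper bounds.

1. For one unstable pole we find the order of growth in every case (Theorem 1). For magnetic levitation it is $T$ for the second-order model and $e^{\tau p^2T}$ for the third-order model.
2. For a generic plant whose unstable poles $p_1>\dots>p_n$ are real, with $n\ge2$, the *logarithm* of a finite RIR is asymptotic to an explicit constant times $Te^{(p_2+\dots+p_n)T}$ (Theorem 2).
3. For a generic plant with $n\ge2$ real or complex unstable poles, we find the exponent of the doubly exponential growth outside a set of periods of density zero (Theorem 3). An exceptional set is unavoidable.

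We start from the known reduction of strong stabilization to interpolation of a logarithm, with an integer choice of branch at each nonreal zero [10]. Under slow sampling this choice becomes a closest vector problem in a lattice that moves with $T$. We solve it asymptotically using the nondivergence theorem of Kleinbock and Margulis [11].

Section 2 fixes notation. Section 3 locates the zeros of the sampled plant and carries out the reduction. Section 4 gives the main results, the last of which rests on the lattice problem solved in Section 5. Section 6 treats examples, and Section 7 concludes. Technical lemmas are proved in the appendices.

## 2 Notation and Terminology

We write $\mathbb D$ for the open unit disk and $\mathbb T$ for the unit circle. The norm $\|\cdot\|_\infty$ is the supremum on $\mathbb T$, and $\|\cdot\|$ is Euclidean. The positive constants $C,\eta$ are independent of $T$ and may change from line to line. The relation $X\asymp Y$ means $Y/C\le X\le CY$. A set of periods has *density zero* if its intersection with $[0,X]$ has outer measure $o(X)$.

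Throughout, $g(s)$ is scalar, real rational and strictly proper. It has no poles on the imaginary axis and has $n\ge1$ unstable poles, all simple. Write $g=g_u+g_s$, with $g_s$ stable and

$$g_u(s)=\sum_{p}\frac{a_p}{1-s/p},\qquad a_p\ne0. \tag{1}$$

Group the unstable poles into *modes* $i=1,\dots,m$, ordered by decreasing real part. Mode $i$ is a real pole $p_i=\sigma_i$ (then $d_i=1$) or a pair $p_i,\bar p_i$ with $p_i=\sigma_i+j\omega_i$, $\omega_i>0$ (then $d_i=2$). Let $n_i=d_1+\dots+d_i$, and let $c_i$ be the sum of the $a_p$ over the first $i$ modes. Thus $n_0=c_0=0$ and $c_m=g_u(0)$. Put $\gamma=g_s(0)/g_u(0)$. We use the following assumptions.

- **(A1)** $\sigma_1>\dots>\sigma_m$, and $c_1,\dots,c_m$ are nonzero.
- **(A2)** $|\gamma|\ne1$.
- **(A3)** $\sigma_1,\dots,\sigma_m$ are linearly independent over $\mathbb Q$.

They hold for almost every choice of poles and residues.

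Let $g_T(z)$ be the zero-order-hold discretization of $g$. Its RIR $\rho_*(g_T)$ is the infimum of $\|f\|_\infty$ over the stable real rational $f$ that internally stabilize it in positive feedback, with $\inf\emptyset=\infty$. The RIR is called *exact* if it equals $1/\|g_T\|_\infty$.

We work in the variable $\lambda=1/z$. Then

$$G(\lambda):=g_T(1/\lambda)=\sum_p a_p\frac{(1-e^{pT})\lambda}{1-e^{pT}\lambda}+G_s(\lambda). \tag{2}$$

If $(\mathsf A,\mathsf B,\mathsf C)$ is a minimal realization of $g_s$, then

$$G_s=\lambda \mathsf C(I-\lambda e^{\mathsf AT})^{-1}\mathsf A^{-1}(e^{\mathsf AT}-I)\mathsf B=\lambda\big(g_s(0)+O(e^{-\eta T})\big)$$

on $|\lambda|\le2$. Hence

$$G(\lambda)\to g_u(0)+g_s(0)\lambda\quad\text{locally uniformly on }0<|\lambda|\le2. \tag{3}$$

These statements persist for complex $T$ with bounded imaginary part. Under (A1), the small-gain bound tends to the finite limit $1/(|g_u(0)|+|g_s(0)|)$.

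Let $D(\lambda)=\prod_p(1-e^{pT}\lambda)$ and $N=DG$. When the numbers $e^{pT}$ are distinct, a stable $f$ is stabilizing if and only if

$$U:=D-fN\ \text{ has no zero in }\overline{\mathbb D}. \tag{4}$$

Note that $U(0)=1$. By polynomial approximation, the RIR is unchanged if $f$ ranges over all real-symmetric functions holomorphic near $\overline{\mathbb D}$. Harnack's inequality for $\ln(\|U\|_\infty/|U|)$ gives

$$\ln\|U\|_\infty\ge\frac{1+r}{2r}\ln|U(-r)|,\qquad 0<r<1. \tag{5}$$

## 3 Strong Stabilization of Slowly Sampled Plants

In this section $n\ge2$, and (A1) and (A2) hold.

### 3.1 Location of the zeros

For a complex mode put $\theta_i=\omega_iT$, $\alpha_i=c_{i-1}+a_{p_i}$, and

$$\ell_i=\tfrac12\big(\alpha_ie^{j\theta_i}+\bar\alpha_ie^{-j\theta_i}\big),\qquad \Delta_i=\ell_i^2-c_{i-1}c_i. \tag{6}$$

The plant near $|\lambda|=e^{-\sigma_iT}$ is described by the polynomials

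$$\begin{aligned}
Q_i&=c_{i-1}-c_i\mu,& D_i&=1-\mu &&(d_i=1),\\
Q_i&=c_{i-1}-2\ell_i\mu+c_i\mu^2,& D_i&=1-2\mu\cos\theta_i+\mu^2 &&(d_i=2).
\end{aligned} \tag{7}$$

If $d_1=2$, the roots of $Q_1$ are $0$ and $\mu_1:=2\ell_1/c_1$. If $d_i=2$ and $c_{i-1}c_i>0$, write the roots of $Q_i$ as $\mu_i^\pm=\sqrt{c_{i-1}/c_i}\,e^{\pm j\psi_i}$. Then $\cos\psi_i$ is a nonzero multiple of $\ell_i$. It is nonconstant because $|\alpha_i|^2=c_{i-1}c_i+|a_{p_i}|^2>0$.

Call the vector $\theta=(\theta_i)$, taken modulo $2\pi$, *regular* if the following quantities are nonzero:

- $\sin\theta_i$ and $\Delta_i$, for every complex mode;
- $D_1(\mu_1)-1$, if $d_1=2$;
- $\cos q\psi_i$ for $1\le q\le n$, whenever $\psi_i$ is defined.

Each is a trigonometric polynomial in a single angle, and none vanishes identically. (For the second, evaluate at $\theta_1=0$.) So only finitely many values of each angle are excluded. If all modes are real, the condition is empty.

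Put $\nu_1=d_1-1$ and $\nu_i=d_i$ for $i\ge2$, and define

$$F(s)=\sum_i\nu_i\min(s,\sigma_i),\qquad \kappa_i=\sum_{l<i}d_l(\sigma_l-\sigma_i).$$

**Lemma 1.** *Let $\Theta$ be a compact set of regular vectors. There is $x_0>0$ such that the following hold uniformly for $T=T_0+x$, where $T_0\to\infty$ is real, $\omega T_0\in\Theta$, and $x\in\mathbb C$ satisfies $|x|\le x_0$.*

*(i) The zeros of $N$ in $\overline{\mathbb D}$ are simple. They are the origin, a set $Z$ of $n-1$ points tending to $0$, and, if $|\gamma|>1$, one point $\lambda_*\to-1/\gamma$. Moreover, $|G|\asymp1$ on $\mathbb T$.*

*(ii) The points of $Z$ are holomorphic in $x$. There is one, $\zeta$, for each of the $\nu_i$ nonzero roots $\mu$ of each $Q_i$; we say that it has scale $i$. For real $T$, $\zeta$ is real exactly when $\mu$ is. With $P(\lambda)=\lambda\prod_{\zeta\in Z}(\lambda-\zeta)$,*

$$\begin{aligned}
\zeta&\sim\mu e^{-\sigma_iT},\\
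D(\zeta)&\sim(-\mu)^{n_{i-1}}D_i(\mu)\,e^{\kappa_iT},\\
P'(\zeta)&\sim\pm c_m^{-1}\mu^{n_{i-1}}Q_i'(\mu)\,e^{-F(\sigma_i)T}.
\end{aligned} \tag{8}$$

*The sign depends only on $i$, and $\mu$, $D_i(\mu)$, $Q_i'(\mu)$ have modulus $\asymp1$.*

The proof is in Appendix A.

### 3.2 Reduction to a choice of logarithms

Let $T$ be as in Lemma 1 and real. Constants may depend on $\Theta$. For $\zeta\in Z$ put

$$v_\zeta=(1,\zeta,\dots,\zeta^{n-2})^\top/P'(\zeta).$$

Let $\phi=\sum_{k\ge1}\phi_k\lambda^k$ be holomorphic in $\mathbb D$. The residue theorem and the limit $P\to\lambda^n$ give

$$\begin{aligned}
M(\phi):=\sum_{\zeta\in Z}\phi(\zeta)v_\zeta&=\frac1{2\pi j}\oint_{|\lambda|=1/2}(1,\dots,\lambda^{n-2})^\top\frac{\phi}{P}\,d\lambda\\
&=(\phi_{n-1},\dots,\phi_1)^\top+o(1)\max_{|\lambda|=1/2}|\phi|.
\end{aligned} \tag{9}$$

So $M$ has a uniformly bounded inverse on polynomials of degree less than $n$ that vanish at $0$. Adding a multiple of $P$ then adjusts the value at $\lambda_*$, since $|P(\lambda_*)|\asymp1$. Consequently, conjugate-symmetric values $w_\zeta$ on $Z$ and a real value $w_*$ at $\lambda_*$ are interpolated by a real polynomial with

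$$\phi(0)=0,\qquad \|\phi\|_\infty\le C\Big(\Big\|\sum_\zeta w_\zeta v_\zeta\Big\|+|w_*|\Big). \tag{10}$$

Conditions at $\lambda_*$ are omitted when $|\gamma|<1$. Define

$$K(T)=\min\Big\{\Big\|\sum_{\zeta\in Z}w_\zeta v_\zeta\Big\|:\ e^{w_\zeta}=D(\zeta),\ \ w_{\bar\zeta}=\overline{w_\zeta}\Big\}. \tag{11}$$

**Proposition 1.** *For such $T$ large enough, $\rho_*(g_T)$ is finite if and only if $D>0$ at all real zeros of $N$ in $\overline{\mathbb D}$. In that case*

$$K(T)/C-CT\le\ln\rho_*(g_T)\le C\,(K(T)+T). \tag{12}$$

*Proof.* If $f$ is stabilizing, then $U=e^\phi$ with $\phi$ real-symmetric and $\phi(0)=0$. Since $U=D$ at the zeros of $N$, the sign condition follows, and $K\le\|M(\phi)\|$. The Borel–Carathéodory inequality gives $|\phi|\le2\ln\|U\|_\infty$ on $|\lambda|=1/2$. Hence $K\le C\ln\|U\|_\infty$ by (9). Since $\|f\|_\infty\ge1/\|G\|_\infty\ge1/C$, we also have $\|U\|_\infty\le e^{CT}\|f\|_\infty$. This proves the lower bound.

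Conversely, apply (10) to a minimizer in (11), with $w_*=\ln D(\lambda_*)=O(T)$. Then $f=(D-e^\phi)/N$ is holomorphic near $\overline{\mathbb D}$ and satisfies (4). On $\mathbb T$ we have $|D/N|\le C$ and $|N|\ge1$, which gives the upper bound. ∎

## 4 Main Results

### 4.1 One unstable pole

**Theorem 1.** *Let $n=1$ and $g_u=a/(1-s/p)$. As $T\to\infty$, the following hold.*

*(I) If $\gamma\le-1$, then $\rho_*(g_T)=\infty$ for all large $T$.*

*(II) If $|\gamma|<1$, then $\rho_*(g_T)\to1/\big(|a|(1-|\gamma|)\big)$.*

*(III) If $\gamma=1$, then $\rho_*(g_T)\asymp T$.*

*(IV) If $\gamma>1$, then $\rho_*(g_T)\asymp e^{(\gamma-1)pT/2}$.*

*Proof.* Put $\epsilon=e^{-pT}$ and $V=\epsilon U$. By (2),

$$V=\epsilon-\lambda+\lambda hf,\qquad h=a(1+\gamma\lambda)+O(e^{-\eta T})\ \text{ on }|\lambda|\le2.$$

(I) The function $h$ has a zero in $(\epsilon,1]$. For $\gamma=-1$ this follows from $G(1)=g(0)=0$. At that zero $V<0$, whereas $V(0)>0$, so (4) fails.

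(II) The choice $f=1/h$ gives $V=\epsilon$ and the upper bound. Conversely, take stabilizing controllers of bounded norm along a sequence $T\to\infty$, and pass to a locally uniform limit. The limit of $V$ vanishes at $0$, so it vanishes identically by Hurwitz's theorem. The limit of $f$ is therefore $1/(a(1+\gamma\lambda))$, which gives the lower bound.

In the remaining cases $h=(\lambda+r)(a\gamma+o(1))$ on $\overline{\mathbb D}$, with $r=1/\gamma+O(e^{-\eta T})$ real. Let $L=\ln((r+\epsilon)/\epsilon)=pT+O(1)$. For $0\le t<1$ put

$$V_t=\epsilon\exp\Big(-\frac{L(1+tr)}{r}\,\frac{\lambda}{1-t\lambda}\Big),\qquad f_t=\frac{V_t-\epsilon+\lambda}{\lambda h}.$$

The numerator of $f_t$ vanishes at $0$ and $-r$. So $f_t$ is holomorphic near $\overline{\mathbb D}$ and is stabilizing.

(IV) Every stabilizing $f$ has $U(-r)=e^L$. By (5),

$$\ln\|V\|_\infty\ge-pT+\frac{1+r}{2r}L=\frac{\gamma-1}{2}\,pT+O(1).$$

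Equality is approached by $V_t$ as $t\to1$. Since $|h|\asymp1$ on $\mathbb T$, the claim follows.

(III) On the disk of radius $\max(1,r)$ we have $|V_0|\le C$ and $|V_0'|\le CT$. Hence $|V_0-\epsilon+\lambda|\le CT|\lambda+r|$ on $\mathbb T$, and $\|f_0\|_\infty\le CT$.

For the lower bound, let $f$ be stabilizing with $\|f\|_\infty\le T$, and put $Y=1+|a|\|f\|_\infty$. Then $|V+\lambda|\le Y|1+\lambda|+o(1)$ on $\overline{\mathbb D}$. Since $\operatorname{Re}(1+\lambda)\ge0$, the harmonic function

$$u=\ln\frac{\sqrt2\,|2+Y(1+\lambda)|}{|V|}$$

is nonnegative. At $\lambda_1=-1+1/(4Y)$ we have $|V|\ge1/4$, so $u(\lambda_1)<3$. Harnack's inequality gives $pT\le u(0)\le8Yu(\lambda_1)\le24Y$. ∎

### 4.2 Several real unstable poles

**Theorem 2.** *Let the unstable poles be real, $p_1>\dots>p_n$ with $n\ge2$, and assume (A1) and (A2). Suppose that*

$$\Big(-\frac{c_{i-1}}{c_i}\Big)^{i-1}\Big(1-\frac{c_{i-1}}{c_i}\Big)>0\quad(2\le i\le n),\qquad\text{and}\qquad \gamma^n>0\ \text{ if }|\gamma|>1.$$

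*Then, as $T\to\infty$,*

$$\ln\rho_*(g_T)\sim\frac{\max\{|g_u(0)|,|g_s(0)|\}}{2|c_1|}\,(p_1-p_2)\,T\,e^{(p_2+\dots+p_n)T}. \tag{13}$$

*If one of the sign conditions fails, then $\rho_*(g_T)=\infty$ for all large $T$.*

*Proof.* All points of $Z$ are real. By (8), the stated sign conditions are those of Proposition 1. Assume that they hold.

The only choice in (11) is $w_\zeta=\ln D(\zeta)=\kappa_iT+O(1)$. Since $F(\sigma_i)<F(\sigma_2)$ for $i>2$, the zero of scale 2 dominates. Thus

$$\sum_\zeta w_\zeta v_\zeta=u\,(1,o(1),\dots,o(1))^\top,\qquad |u|\sim\Big|\frac{c_n}{c_1}\Big|(p_1-p_2)Te^{(p_2+\dots+p_n)T}.$$

Put $\beta=1/\max(1,|\gamma|)$. We must show that $\ln\rho_*\sim|u|/(2\beta)$.

For the lower bound, take stabilizing controllers with $\|f\|_\infty\le2\rho_*$. Write $U=e^\phi$ and $L=\ln\|U\|_\infty$. The proof of Proposition 1 gives $|u|/C\le L\le\ln\rho_*+CT$. The functions $\phi/L$ vanish at $0$ and have real part at most 1, so they form a normal family.

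Let $\Psi$ be a subsequential limit. By (9), $\Psi=\Psi_{n-1}\lambda^{n-1}+O(\lambda^n)$ with $|\Psi_{n-1}|=\lim|u|/L$. If $|\gamma|>1$, then $\Psi(-1/\gamma)=0$, because $\phi(\lambda_*)=O(T)$. The function $\Psi/(2-\Psi)$ is bounded by 1. Dividing it by the Blaschke factors of these zeros gives $|\Psi_{n-1}|\le2\beta$. This proves the lower bound.

For the upper bound, let $B=\pm\lambda^{n-1}$, multiplied by the Blaschke factor at $-1/\gamma$ if $|\gamma|>1$. Choose the sign so that the coefficient of $\lambda^{n-1}$ is $\beta\operatorname{sign}u$. Fix $t\in(0,1)$ and put

$$\phi=\frac{|u|}{2t\beta}\cdot\frac{2tB}{1+tB}.$$

Then $\operatorname{Re}\phi\le|u|/(2t\beta)$ and $\phi(\lambda_*)=o(|u|)$. Also $M(\phi)=\sum w_\zeta v_\zeta+o(|u|)$ by (9). By (10), adding a polynomial of norm $o(|u|)$ makes $e^\phi=D$ at all zeros of $N$ in $\overline{\mathbb D}$. The controller $(D-e^\phi)/N$ gives $\ln\rho_*\le(1+o(1))|u|/(2t\beta)$. Finally, let $t\to1$. ∎

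### 4.3 Real and complex unstable poles

The modes that produce nonreal zeros form the set

$$\mathcal C=\mathcal C(T)=\{i\ge2:\ d_i=2,\ \Delta_i<0\}.$$

For $R\subseteq\mathcal C$ put $F_R(s)=F(s)-\sum_{l\in R}\min(s,\sigma_l)$. For nonempty $S\subseteq\mathcal C$ define

$$E_S=\frac1{|S|}\Big(\sum_{k\in S}F_{\mathcal C}(\sigma_k)+\sum_{\substack{k,l\in S\\k\le l}}\sigma_l\Big),$$

and set

$$E_0=F_{\mathcal C}(\sigma_1),\qquad E(T)=\max\Big\{E_0,\ \max_{\emptyset\ne S\subseteq\mathcal C}E_S\Big\}. \tag{14}$$

**Theorem 3.** *Let $n\ge2$ and assume (A1)–(A3). For all $T$ outside a set of density zero, either $\rho_*(g_T)=\infty$ or*

$$T^{-3}e^{E(T)T}\le\ln\rho_*(g_T)\le T^{2}e^{E(T)T}. \tag{15}$$

*If $g$ has no real unstable pole, then (15) itself holds outside a set of density zero.*

*Proof.* Let $\mathcal B$ be the set of periods at which both alternatives fail. Fix $\Theta$ and $x_0$ as in Lemma 1, and put

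$$\tilde I=(-x_0/8,\,x_0/8),\qquad I=3^{-n}\tilde I.$$

We claim that $\mathcal B\cap(T_0+I)$ has outer measure $o(1)$ as $T_0\to\infty$ with $\omega T_0\in\Theta$.

By compactness, it suffices to treat sequences along which $\omega T_0$ converges. By Lemma 1, the set $\mathcal C$ and the signs of $D$ at the real zeros are eventually constant on the windows $T_0+I$. If a sign is negative, then $\rho_*=\infty$ there. Otherwise, Proposition 1 and Proposition 2 of Section 5 give (15) outside a set of measure $o(1)$. This proves the claim.

Partition the half-line into intervals of length $|I|/3$. Each interval that meets $\{T:\omega T\in\Theta\}$ lies in one such window. Hence $\mathcal B\cap\{T:\omega T\in\Theta\}$ has density zero. Now form $\Theta$ by deleting small neighborhoods of the finitely many excluded values of each angle. The upper density of $\{T:\omega T\notin\Theta\}$ can be made arbitrarily small in this way, so $\mathcal B$ has density zero.

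If all modes are complex, then $D>0$ on $\mathbb R$ at regular periods. The last assertion follows from Proposition 1. ∎

**Remark 1.** Let $\bar E=\sum_p\operatorname{Re}p-\sigma_1$. Then $\bar E/2\le E(T)\le\bar E$, and $E(T)=\bar E$ when $\mathcal C$ is empty. Any saving relative to $\bar E$ comes from the choice of branches in (11).

**Remark 2.** These theorems limit every extension of the exactness criteria of [1] to sampled plants. For $n=1$, exactness fails at all large periods unless $g_s(0)=0$. Under the assumptions of Theorem 3, even the weak inequality $\rho_*(g_T)\le e^{CT}/\|g_T\|_\infty$ holds only on a set of density zero, for each fixed $C$.

## 5 The Closest Vector Problem

### 5.1 Problem reformulation and results

Assume (A1)–(A3). Let $T_0\to\infty$ along a sequence with $\omega T_0\to\theta\in\Theta$, and let $T=T_0+x$. Suppose that $D>0$ at the real points of $Z$. The set $\mathcal C$ and the number $E=E(T)$ are eventually fixed.

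**Proposition 2.** *For all $x\in I$ outside a set of measure $o(1)$,*

$$C^{-1}T^{-5/2}e^{ET}\le K(T)\le CTe^{ET}.$$

By (8), we can choose logarithms $w_\zeta^0=\kappa_iT+O(1)$ of $D(\zeta)$ that are holomorphic in $x$ and conjugate-symmetric for real $x$. For $k\in\mathcal C$, let $\zeta_k^\pm$ be the two zeros of scale $k$. Put

$$b_0=\sum_{\zeta\in Z}w^0_\zeta v_\zeta,\qquad b_k=2\pi j\,(v_{\zeta_k^+}-v_{\zeta_k^-}).$$

These vectors are real for real $x$, and

$$K(T)=\operatorname{dist}(b_0,\mathcal L),\qquad \mathcal L=\sum_{k\in\mathcal C}\mathbb Zb_k. \tag{16}$$

The first scale that contains a point of $Z$ is $i_0=1$ if $d_1=2$, and $i_0=2$ otherwise. Set $\sigma_0=\sigma_{i_0}$. For $J\subseteq\{0\}\cup\mathcal C$ define

$$b_J=\bigwedge_{k\in J}b_k,\qquad A(J)=\sum_{k\in J}F(\sigma_k)-\sum_{\substack{k,l\in J\\k<l}}\sigma_l,$$

with $b_\emptyset=1$. Let $\Lambda_J=e^{A(J)T_0}$, multiplied by $T_0$ when $0\in J$ and $d_1=1$. For $R,S\subseteq\mathcal C$ with $S\ne\emptyset$, and $k\in(\{0\}\cup\mathcal C)\setminus R$, the definitions give

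$$A(R\cup\{k\})-A(R)=F_R(\sigma_k),\qquad A(\mathcal C)-A(\mathcal C\setminus S)=|S|E_S. \tag{17}$$

Each $F_R$ is a nonnegative combination of the functions $\min(s,\sigma_i)$, $i\ge i_0$, with a positive coefficient at $i_0$. It is therefore strictly increasing on $[0,\sigma_0]$ and constant afterwards.

The next lemma is the key estimate. It says that the volumes $b_J$ cannot cancel one another throughout a window.

**Lemma 2.** *(i) $\|b_J\|\asymp\Lambda_J$ on the complex disk $|x|\le x_0$.*

*(ii) For every $q$ and all real coefficients $z_J$,*

$$\sup_{x\in I}\Big\|\sum_{|J|=q}z_Jb_J\Big\|\ge C^{-1}\max_{|J|=q}|z_J|\Lambda_J.$$

Following [11], a function $Y$ is *$(C,\alpha)$-good* on an interval if, for every subinterval $I'$ and every $\varepsilon>0$,

$$\big|\{x\in I':|Y(x)|<\varepsilon\sup\nolimits_{I'}|Y|\}\big|\le C\varepsilon^\alpha|I'|.$$

We need a standard estimate of Remez type.

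**Lemma 3.** *Let $Y\not\equiv0$ be holomorphic on $|x|\le x_0$, with $|Y|\le L\sup_I|Y|$ there. Then $Y$ is $(C,\alpha)$-good on $\tilde I$, with $C,\alpha$ depending only on $L$.*

Lemmas 2 and 3 are proved in Appendices B and C. Let $W,W'$ be two sums of the form in Lemma 2(ii), possibly with different $q$ and not both zero. By Lemma 2, the sum of the squares of all their coordinates satisfies the hypothesis of Lemma 3 with a uniform $L$. Taking a square root, or dividing by a function comparable to a constant, changes only $C$ and $\alpha$. Hence the functions

$$x\mapsto\big(\|W\|^2+\|W'\|^2\big)^{1/2}/\|b_R\|,\qquad R\subseteq\mathcal C, \tag{18}$$

are good on $\tilde I$, uniformly in $T_0$ and in the coefficients.

**Lemma 4** (Kleinbock–Margulis [11, Theorem 5.2]). *Let $\Phi_x$, $x\in3^dI$, be a continuous family of injective linear maps from $\mathbb R^d$ into a Euclidean space, and let $\delta,X>0$. Suppose that, for every nonzero subgroup $\Gamma\subseteq\mathbb Z^d$, the covolume of $\Phi_x\Gamma$ is $(C,\alpha)$-good on $3^dI$ and has supremum at least $\delta X^{\operatorname{rank}\Gamma}$ on $I$. Then, for $0<\varepsilon<1$, the set of $x\in I$ for which $\Phi_x\mathbb Z^d$ has a nonzero vector shorter than $\varepsilon X$ has measure at most $C'\varepsilon^\alpha|I|$. Here $C'$ depends only on $d,C,\alpha,\delta$.*

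This form follows by applying the cited theorem to $X^{-1}(\Phi_x^\top\Phi_x)^{1/2}$. We use it with $d\le n$ and $\varepsilon=1/T_0$.

### 5.2 Proof of the upper bound in Proposition 2

By Lemma 2(i) and (17), the distance from $b_0$ to the real span of $\mathcal L$ satisfies

$$C^{-1}e^{E_0T}\le\frac{\|b_{\{0\}\cup\mathcal C}\|}{\|b_{\mathcal C}\|}\le CTe^{E_0T}. \tag{19}$$

This settles the case $\mathcal C=\emptyset$. Otherwise it remains to bound the covering radius of $\mathcal L$ within its span.

Let $(b_k^*)$ be the dual basis in that span. The Hodge star maps $\bigwedge_{k\in S}b_k^*$ to $\pm b_{\mathcal C\setminus S}/\|b_{\mathcal C}\|$. A subgroup of rank $q$ of the dual lattice therefore has covolume

$$\Big\|\sum_{|S|=q}z_S\,b_{\mathcal C\setminus S}\Big\|\Big/\|b_{\mathcal C}\|,$$

with integers $z_S$ that are not all zero. This function has the form (18). By Lemma 2 and (17), its supremum on $I$ is at least $C^{-1}e^{-qET_0}$.

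By Lemma 4, outside a set of measure $o(1)$, every nonzero dual vector has length at least $e^{-ET_0}/T_0$. The transference theorem [12] states that the covering radius times the length of the shortest nonzero dual vector is bounded by a constant depending only on the rank. So the covering radius is at most $CTe^{ET}$. Together with (19), this proves the upper bound. ∎

### 5.3 Proof of the lower bound in Proposition 2

If $E=E_0$, use (19). Otherwise choose $S$ with $E_S=E$, and put $R=\mathcal C\setminus S$. By (17) and the maximality of $E_S$, every $J\subseteq S$ satisfies

$$A(R\cup J)-A(R)\ge|S|E-(|S|-|J|)E=|J|E. \tag{20}$$

Let $\pi$ be the orthogonal projection that annihilates exactly the span of the $b_k$, $k\in R$. Put $H=T_0^{-3}e^{ET_0}$. As in Kannan's embedding [13], consider the lattice with basis

$$(\pi b_0,H),\qquad(\pi b_k,0)\quad(k\in S).$$

A subgroup of rank $q$ has integer Plücker coordinates $z_J$, not all zero, indexed by the subsets $J\subseteq\{0\}\cup S$ of size $q$. Its covolume is (18), with

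$$W=\sum_J\pm z_J\,b_{R\cup J},\qquad W'=H\sum_{J\ni0}\pm z_J\,b_{R\cup(J\setminus\{0\})}.$$

Choose $J$ with $z_J\neq0$. Lemma 2 bounds the supremum of the covolume on $I$ from below, in three cases.

- If $0\notin J$, then $W$ and (20) give $C^{-1}e^{qET_0}$.
- If $0\in J$ and $q\ge2$, then $W'$ and (20) give $C^{-1}T_0^{-3}e^{qET_0}$.
- If $J=\{0\}$, then $W$ gives $C^{-1}e^{F_R(\sigma_0)T_0}$. For any $k\in S$ we have $F_R(\sigma_0)\ge F_R(\sigma_k)\ge E$, by (17) and (20).

In each case the supremum is at least $C^{-1}X^q$, where $X=T_0^{-3/2}e^{ET_0}$. By Lemma 4, outside a set of measure $o(1)$, every nonzero vector of this lattice has length at least $X/T_0=T_0^{1/2}H$.

For each $y\in\mathcal L$, the vector $(\pi(b_0-y),H)$ is such a vector. Hence $\|b_0-y\|^2\ge(T_0-1)H^2$. By (16), this proves the lower bound. ∎

## 6 Applications

### 6.1 Magnetic levitation

The model studied in [1] is

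$$g(s)=\frac{k}{(p^2-s^2)(\tau s+1)}.$$

Here $a=k/(2p^2(1+\tau p))$ and $\gamma=1+2\tau p$. Theorem 1 gives

$$\rho_*(g_T)\asymp T\quad(\tau=0),\qquad\qquad \rho_*(g_T)\asymp e^{\tau p^2T}\quad(\tau>0).$$

The lower bound in [1] is the constant $p^2/k$. For $\tau=0$, the upper bound there is at best $(p^2/k)\cosh^2(pT/2)$, which is exponentially larger than the true value.

For $\tau>0$, the upper bound in [1] requires a filter parameter $\bar a$ to be positive. With the slack parameter set to zero, the formula for $\bar a$ tends to $(1-\gamma)/(1+\gamma)<0$. That construction therefore gives no bound at large periods. Theorem 1 shows that any electrical lag, however small, changes the minimum effort from linear to exponential.

### 6.2 Two unstable poles

For $g=1/((s-1)(s-2))$, Theorem 2 gives $\ln\rho_*(g_T)\sim\frac12Te^T$. The effect is already visible at moderate periods. With $X=e^T$,

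$$D=(1-X\lambda)(1-X^2\lambda),\qquad N=\tfrac12(X-1)^2\lambda(1+X\lambda).$$

Taking $r=1/X$ in (5) gives $\|U\|_\infty\ge(2+2X)^{(1+X)/2}$. At $T=3$ this implies $\rho_*(g_T)>3\times10^{13}$, while the small-gain bound is at most $1/g(0)=2$.

Next let $g=(2-s)/(s^2-2s+2)$. It has poles $1\pm j$ with $a_p=1/2$, and satisfies (A1)–(A3). Theorem 3 gives $\ln\ln\rho_*(g_T)=T+O(\ln T)$ outside a set of density zero. However, when $\cos T=0$,

$$D=1+X^2\lambda^2,\qquad N=\lambda(1+X^2\lambda).$$

The constant controller $f=1-\delta$ then gives the characteristic polynomial $z^2-(1-\delta)z+\delta X^2$. This polynomial is stable for $0<\delta<X^{-2}$. So $\rho_*(g_T)<1$ at arbitrarily large periods, and the exceptional set in Theorem 3 cannot be removed.

### 6.3 Three oscillatory modes

Let $g=g_u$ have three complex modes, with $a_p=1/2$ for every pole. Take rationally independent real parts satisfying $\sigma_3<\sigma_2<\sigma_1<\frac43\sigma_3$. Then $c_i=i$, and $\mathcal C(T)=\{2,3\}$ exactly when

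$$|\sin\omega_2T|>\tfrac13\quad\text{and}\quad|\sin\omega_3T|>\tfrac15.$$

These periods have lower density greater than $0.65$. The candidates in (14) are

$$E_0=\sigma_1+\sigma_2+\sigma_3,\quad E_{\{2\}}=3\sigma_2+\sigma_3,\quad E_{\{3\}}=4\sigma_3,\quad E_{\{2,3\}}=\tfrac32\sigma_2+3\sigma_3,$$

and the last is the largest. At these periods, apart from a set of density zero,

$$\ln\ln\rho_*(g_T)=\big(\tfrac32\sigma_2+3\sigma_3\big)T+O(\ln T).$$

The fraction appears because two branch integers must be chosen jointly. Using the logarithms $w^0_\zeta$ without optimizing the branches would give the strictly larger exponent $\sigma_1+2\sigma_2+2\sigma_3$.

## 7 Conclusions

We determined the growth of the RIR under slow sampling for strictly proper scalar plants without imaginary-axis poles: in all cases for one unstable pole, and generically for several. A second unstable pole generically makes the minimum effort at least doubly exponential in the period, although the small-gain bound converges. With oscillatory modes the law holds outside a set of density zero, and its exponent is set by a closest vector problem. Plants with several unstable poles that violate our assumptions are not covered, and the finer structure of the exceptional periods remains open.

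## Appendix A. Proof of Lemma 1

Choose $x_0$ so that the quantities defining regularity do not vanish at $\theta+\omega x$ for $\theta\in\Theta$ and $|x|\le2x_0$.

Put $\lambda=\mu e^{-\sigma_iT}$, with $\mu$ in a compact subset of $\mathbb C\setminus\{0\}$. In (2), the term of a pole $p$ tends to $a_p$ if $\operatorname{Re}p>\sigma_i$, and to $0$ if $\operatorname{Re}p<\sigma_i$. Also $G_s\to0$. With $\xi_p=e^{jT\operatorname{Im}p}$, we have the identity

$$\frac{Q_i(\mu)}{D_i(\mu)}=c_{i-1}-\sum_{\operatorname{Re}p=\sigma_i}\frac{a_p\xi_p\mu}{1-\xi_p\mu}.$$

Hence $D_i(\mu)G(\mu e^{-\sigma_iT})=Q_i(\mu)+o(1)$.

The poles on the right of the identity are distinct and have nonzero residues, so $Q_i$ and $D_i$ have no common root. By (A1) and regularity, $Q_i$ has exactly $\nu_i$ nonzero roots, all simple. Rouché's theorem gives one simple zero near each, and the implicit function theorem makes it holomorphic in $x$. Uniqueness and conjugate symmetry give the statement about real zeros.

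On a fixed small circle, $G$ has winding number zero by (3). So $N=DG$ has exactly $n$ zeros inside it. The origin and the $\sum\nu_i=n-1$ zeros just found account for all of them. The rest of (i) follows from (3) and (A2).

In $D(\zeta)$, a factor from an earlier mode is asymptotic to $-e^{pT}\zeta$, and a factor from a later mode tends to 1. This gives the second formula in (8).

In $P'(\zeta)$, a difference of zeros of different scales is asymptotic to its larger term. For $i\ge2$, the origin and the earlier scales contribute the coefficient $\mu^{n_{i-1}}$. Scale $i$ contributes $\pm Q_i'(\mu)/c_i$; for $i=1$ this accounts for the origin. The later scales contribute $\pm\prod_{l>i}c_{l-1}/c_l=\pm c_i/c_m$. The exponents add up to $-F(\sigma_i)T$. ∎

## Appendix B. Proof of Lemma 2

For $k\in J$, let $t_k$ be the number of elements of $J$ smaller than $k$. Let $\mathbf e$ be the wedge of the first $|J|$ standard basis vectors. We first show that $b_J/\Lambda_J\to y_J(x)\,\mathbf e$ uniformly on $|x|\le x_0$, where

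$$y_J(x)=C_J\,e^{A(J)x}\,\beta_J\prod_{k\in J\setminus\{0\}}\frac{\cos\big((n_{k-1}-t_k)\psi_k\big)}{\sin\psi_k}. \tag{21}$$

Here $C_J$ is a nonzero constant, and all angles are evaluated at $\theta+\omega x$. The factor $\beta_J$ equals $\mu_1^{-1}\ln D_1(\mu_1)$ if $0\in J$ and $d_1=2$, and equals 1 otherwise.

**Step 1: sets not containing 0.** For distinct $\zeta_1,\dots,\zeta_q\in Z$,

$$v_{\zeta_1}\wedge\dots\wedge v_{\zeta_q}=\frac{\prod_{a<b}(\zeta_b-\zeta_a)}{\prod_aP'(\zeta_a)}\,\big(\mathbf e+o(1)\big). \tag{22}$$

Indeed, every other minor of the matrix $(\zeta_a^t)$ is the Vandermonde determinant times a homogeneous polynomial of positive degree.

Expand $b_J$ into such wedges. In each term the Vandermonde determinant is asymptotic to $\prod_k(\zeta_k^\pm)^{t_k}$, so the leading sum over signs factorizes. Now use (8) and $Q_k'(\mu_k^\pm)=\pm c_k(\mu_k^+-\mu_k^-)$. The factor belonging to $k$ is a nonzero constant times

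$$e^{(F(\sigma_k)-t_k\sigma_k)T}\;\frac{(\mu_k^+)^{t_k-n_{k-1}}+(\mu_k^-)^{t_k-n_{k-1}}}{\mu_k^+-\mu_k^-}.$$

This gives (21).

**Step 2: sets containing 0.** Let $J=\{0\}\cup R$. By (22), a zero of scale $i$ in the sum defining $b_0$ contributes $O\big(T_0e^{(A(R)+F_R(\sigma_i))T_0}\big)$ to $b_J$. Since $F_R$ is strictly increasing on $[0,\sigma_0]$, only scale $i_0$ survives in the limit. The factors for $k>i_0$ are computed as in Step 1. The factor at scale $i_0$ is as follows.

- If $d_1=2$, there is one zero. Its weight tends to $\ln D_1(\mu_1)$, and $Q_1'(\mu_1)=c_1\mu_1$. This gives $\beta_J$.
- If $d_1=d_2=1$, there is one zero. Its weight is $(\sigma_1-\sigma_2)T_0+O(1)$, and its coefficient is a nonzero constant.
- If $d_1=1$, $d_2=2$ and $2\notin R$, both zeros have that weight. Their roots $\mu,\mu'$ give the constant
$$\frac1{\mu(\mu-\mu')}+\frac1{\mu'(\mu'-\mu)}=-\frac1{\mu\mu'}=-\frac{c_2}{c_1}.$$
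- If $d_1=1$ and $2\in R$, write $v_\pm=v_{\zeta_2^\pm}$. Then $(v_++v_-)\wedge(v_+-v_-)=-2v_+\wedge v_-$. By (22), this gives a nonzero multiple of $1/\sin\psi_2$. That agrees with (21), since $n_1-t_2=0$.

Thus (21) holds for every $J$. By regularity, $y_J$ has no zero on the disk. This proves part (i).

**Step 3: the exponents are distinct, with one exception.** List the numbers $\sigma_k$, $k\in J$, as $s_1\ge\dots\ge s_q$. Then

$$A(J)=\sum_{a=1}^q\big(F(s_a)-(a-1)s_a\big).$$

The $a$-th summand is an integer combination of those $\sigma_i$, $1\le i\le m$, that do not exceed $s_a$. Its coefficient at $s_a$ is $\sum_{\sigma_i\ge s_a}\nu_i-(a-1)$. This coefficient is positive, because each $\sigma_i$ occurs at most $\nu_i$ times in the list.

Suppose two sets $J,J'$ of size $q$ have different lists, and that $s_a>s_a'$ at the first difference. Then $A(J)-A(J')$ has a positive coefficient at $s_a$, so it is nonzero by (A3).

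Distinct sets have the same list only if $d_1=1$ and they are $\{0\}\cup R$ and $\{2\}\cup R$, with $0,2\notin R$. In that case the ratio of their functions $y_J$ is a nonzero multiple of $\cot\psi_2$.

**Step 4: linear independence.** By Step 3, a nontrivial combination of the $y_J$ with $|J|=q$ has the form $\sum_Ae^{Ax}Y_A(x)$, with distinct real exponents $A$. Each $Y_A$ is a nonzero constant times a product of factors of the types

$$\cos l\psi_k,\qquad \frac1{\sin\psi_k},\qquad u\sin\psi_2+u'\cos\psi_2,\qquad \frac1{\mu_1},\qquad \ln D_1(\mu_1),$$

where $l$ is an integer and $(u,u')\ne(0,0)$. Consider the associated functions

$$\cos l\psi_k,\quad \sin^2\psi_k,\quad u^2\sin^2\psi_2-u'^2\cos^2\psi_2,\quad \mu_1,\quad D_1(\mu_1),\quad D_1(\mu_1)-1.$$

Each is a nonzero periodic trigonometric polynomial in $x$. Its zeros therefore lie on finitely many horizontal lines. Choose a horizontal line through the disk that avoids all of them. By periodicity, each associated function is bounded above and away from zero on that line.

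Every factor consequently continues analytically along the line, with modulus between $1/C$ and $C(1+|x|)$. For the third type, the lower bound follows on multiplying by the bounded function $u\sin\psi_2-u'\cos\psi_2$. For the logarithm, the lower bound holds because $D_1(\mu_1)$ stays away from 1, and the upper bound holds because its logarithmic derivative is bounded.

As $\operatorname{Re}x\to+\infty$, the term with the largest $A$ dominates. So the combination is not identically zero. By analyticity, the $y_J$ with $|J|=q$ are linearly independent on $I$. Equivalence of norms on their span, together with the uniform convergence in (21), proves part (ii). ∎

## Appendix C. Proof of Lemma 3

Rescale so that $x_0=8$ and $\max_{|x|\le8}|Y|=1$. There is a point $x_*\in[-1,1]$ with $|Y(x_*)|\ge1/L$. Jensen's formula on $|x-x_*|\le7$ shows that the number $d$ of zeros of $Y$ in $|x|\le3$ is at most $\ln L/\ln(7/4)$.

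Write $Y=\Pi Y_1$, where $\Pi$ is the monic polynomial with these zeros. The maximum principle gives $|Y_1|\le1$, while $|Y_1(x_*)|\ge4^{-d}/L$. Harnack's inequality for $-\ln|Y_1|$ on $|x|<3$ shows that $|Y_1|\asymp1$ on $[-1,1]$, with constants depending only on $L$.

Real polynomials of degree at most $k$ are $(2k(k+1)^{1/k},1/k)$-good on $\mathbb R$ [11, Proposition 3.2]. Applying this to $|\Pi(x)|^2$ proves the lemma. ∎

## References

[1] C.-Y. Kao, S. Z. Khong, S. Hara, Y.-J. Lin. Exact instability radius of discrete-time LTI systems. arXiv:2407.02802, 2024.

[2] S. Hara, T. Iwasaki, Y. Hori. Robust instability analysis with application to neuronal dynamics. arXiv:2003.01868, 2020.

[3] S. Hara, C.-Y. Kao, S. Z. Khong, T. Iwasaki, Y. Hori. Exact instability margin analysis and minimum-norm strong stabilization: phase change rate maximization. *IEEE Trans. Automat. Control* 69, 2024.

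[4] S. Hara, Y. Hori, T. Iwasaki, C.-Y. Kao, S. Z. Khong. Exact robust instability analysis for networked dynamical systems with biological application, arXiv:2608.18553; Robust instability radius for networked dynamical systems: upper and lower bounds, arXiv:2608.18561, 2026.

[5] D. C. Youla, J. J. Bongiorno, C. N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. *Automatica* 10, 1974.

[6] T. Hagiwara, M. Araki. On preservation of strong stabilizability under sampling. *IEEE Trans. Automat. Control* 33, 1988.

[7] K. J. Åström, P. Hagander, J. Sternby. Zeros of sampled systems. *Automatica* 20, 1984.

[8] C. Mohtadi. Bode's integral theorem for discrete-time systems. *IEE Proc. D* 137, 1990.

[9] M. C. Smith, K. P. Sondergeld. On the order of stable compensators. *Automatica* 22, 1986.

[10] C. Ganesh, J. B. Pearson. Design of optimal control systems with stable feedback. *Proc. American Control Conference*, 1986.

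[11] D. Y. Kleinbock, G. A. Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. of Math.* 148, 1998.

[12] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.

[13] R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.* 12, 1987.
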